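# The Sample Complexity of Correcting Label Noise at Prediction Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class-conditional label noise, the noise matrix can be used during training, or only afterwards, in a plug-in rule applied to estimated class probabilities. Zhang, Lee & Agarwal (2021) showed that the second option is consistent when the noisy class probabilities can be learned. We determine what this option costs, up to logarithmic factors, over all training algorithms and with no model for the class probabilities.

Consider $n$ labels, a well-conditioned noise matrix, and a class of $2^d$ classifiers. Correcting during training reaches excess error $\epsilon$ with $\Theta(d/\epsilon^2)$ examples. We show that correcting at prediction time takes
$$\widetilde\Theta\Big(\frac{d}{\epsilon^2}+\min\Big\{\frac{n}{\epsilon^3},\frac{n^2}{\epsilon^2}\Big\}\Big)$$
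examples, and we give matching bounds under a margin condition as well. The extra cost can occur even when choosing between two classifiers, but it is additive and does not grow with the class. We also show, for arbitrary invertible noise matrices and loss matrices, that any noise-aware learner can be replaced by a single noise-oblivious probability model, at an additive cost that preserves fast rates.

## 1. Introduction

Training labels are often wrong. In the *class-conditional noise* (CCN) model, a true label $y$ is recorded as $\widetilde y$ with a probability given by a noise matrix $\mathbf C$. The established remedies build $\mathbf C$ into the training loss (Natarajan et al., 2013; van Rooyen & Williamson, 2017; Patrini et al., 2017). Zhang et al. (2021), extending binary results of Menon et al. (2015), proposed to leave training alone. They run class probability estimation (CPE) on the noisy data, and use $\mathbf C$ only when turning probabilities into predictions.

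The guarantees for these two approaches differ in kind. Corrected training competes with the best classifier in any finite class $\mathcal H$, on every distribution. For well-conditioned noise it needs $O(\ln|\mathcal H|/\epsilon^2)$ examples, however many labels there are. The bound of Zhang et al. requires an accurate estimate of the entire noisy class probability function, which cannot be obtained at any uniform rate without further assumptions. It therefore leaves open whether anything is lost by keeping the noise out of training.

We answer this question. We allow *any* training algorithm that is not given $\mathbf C$, followed by the plug-in rule of Zhang et al. For 0-1 loss, well-conditioned noise and $|\mathcal H|\le 2^d$, the worst-case sample complexities are as follows (Theorem 8).

| Clean distribution | $\mathbf C$ used in training | $\mathbf C$ used only in the plug-in rule |
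|---|---|---|
| Arbitrary | $\Theta\big(\frac d{\epsilon^2}\big)$ | $\widetilde\Theta\big(\frac{d+n\min\{n,1/\epsilon\}}{\epsilon^2}\big)$ |
| Bayes classifier in $\mathcal H$, margin $\beta$ | $\Theta\big(\frac d{\beta\epsilon}\big)$ | $\widetilde\Theta\big(\frac{d+n\min\{n,1/\beta\}}{\beta\epsilon}\big)$ |

The lower bound shows that using the noise in training can save a factor of order $n^2$ in examples. It holds with two classifiers and with flip probabilities of at most $15\%$.

The upper bound shows that the cost is only additive, so it disappears for large classes. For $\epsilon\ge 1/n$ it is nearly linear in $n$, although $\mathbf C$ has order $n^2$ parameters. In terms of the sample size $m$, the extra error decays like $(n/m)^{1/3}$ until $m\approx n^4$, and like $n/\sqrt m$ afterwards.

These results are statistical. Our optimal learner is not logistic regression, and it enumerates $\mathcal H$ and grids of size exponential in $n$.

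**Relationship with previous work on omniprediction.** The plug-in rule is a best response for a loss matrix that depends on $\mathbf C$. A model that works for every $\mathbf C$ is therefore an *omnipredictor* (Gopalan et al., 2022). For two labels, omnipredictors can be learned at nearly the rate of empirical risk minimization (Okoroafor et al., 2025; Noarov & Roth, 2026). For many labels, the closest work is on decision calibration (Zhao et al., 2021) and conditionally unbiased prediction (Noarov et al., 2023). Those methods lead to an additive cost of about $n^2/\epsilon^2$, and Theorem 4 refines that argument. Other multiclass loss families are studied by Hu et al. (2026), Farina & Perdomo (2026), and in arXiv:2612.32399. To our knowledge, the $n/\epsilon^3$ upper bound, the sharp margin rates and the matching lower bound are new. The lower bound applies even when success is required for only one noise matrix at a time.

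Several of our tools are borrowed:

- The decomposition (2) follows Gopalan et al. (2023).
- Algorithm 1 combines defensive forecasting (Vovk et al., 2005) with the Prod update (Cesa-Bianchi et al., 2007).
- The exponential perturbation and its shift argument are from Kalai & Vempala (2005). Hartline et al. (2025) and arXiv:2612.32399 also perturb forecasts for downstream decisions.
- Chaining of experts goes back to Cesa-Bianchi & Lugosi (1999).

**Organization.** Section 2 sets up the problem and Section 3 describes the learner. Section 4 gives the upper bounds. Section 5 gives the lower bound and the resulting sample complexities. Proofs are in the supplementary material.

**Notation.** We write $\Delta_n$ for the probability simplex and $\mathbf e_y$ for a standard basis vector, and we set
$$\Lambda=\ln(2nm^2),\qquad K_n(\beta)=n\min\{n,1/\beta\}.$$
For a matrix $\mathbf E$, let $\|\mathbf E\|_*$ be the largest absolute value among its entries and its column sums. The letter $c$ denotes positive absolute constants, and $c_\kappa$ denotes constants depending only on $\kappa$. The notation $\widetilde\Theta$ hides factors polylogarithmic in $n$, $d$ and $1/\epsilon$.

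## 2. Preliminaries

Let $D$ be a distribution on $\mathcal X\times[n]$ with class probability function $\boldsymbol\eta:\mathcal X\to\Delta_n$. Let $\mathbf C$ be an invertible row-stochastic matrix. A noisy example $(X,\widetilde Y)$ is obtained by drawing $(X,Y)\sim D$ and then drawing $\widetilde Y$ from row $Y$ of $\mathbf C$. With $\mathbf A=\mathbf C^{-1}$, the noisy class probabilities satisfy $\widetilde{\boldsymbol\eta}=\mathbf C^\top\boldsymbol\eta$ and $\boldsymbol\eta=\mathbf A^\top\widetilde{\boldsymbol\eta}$. The learner sees $m$ independent noisy examples.

For a loss matrix $\mathbf L\in\mathbb R_+^{n\times n}$, let $\mathrm{er}^{\mathbf L}_D[h]=\mathbf E[L_{Y,h(X)}]$. Let $\mathrm{regret}^{\mathbf L}_D[h]$ be its excess over the Bayes risk. We omit $\mathbf L$ for the 0-1 loss, and write $\mathrm{dis}(h,h')=\mathbf P(h(X)\ne h'(X))$.

**Noise-oblivious learners.** A *noise-oblivious* learner receives neither $\mathbf C$ nor $\mathbf L$, and outputs a model $\mathbf f:\mathcal X\to\Delta_n$. Predictions are made by $\widehat h=\mathrm{plugin}^{\mathbf L}_{\mathbf C}\circ\mathbf f$, where
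$$\mathrm{plugin}^{\mathbf L}_{\mathbf C}(\mathbf p)=\operatorname*{argmin}_{y}\big((\mathbf C^{-1}\mathbf L)^\top\mathbf p\big)_y .$$
Ties go to the smallest index. For the 0-1 loss the rule is $\operatorname{argmax}_y(\mathbf A^\top\mathbf p)_y$.

The model may depend on a random seed, in which case errors and disagreements are averaged over the seed. Drawing the seed once, at the end of training, gives a deterministic model with the same expected error.

Some restriction on the prediction rule is necessary, since an arbitrary rule could read the training set from the digits of $\mathbf f(x)$ and retrain. The plug-in rule is the one that treats $\mathbf f(x)$ as a vector of noisy class probabilities.

**Well-conditioned noise.** Let $\mathcal C_\kappa$ be the set of noise matrices for which every row and every column of $\mathbf C^{-1}$ has $L_1$ norm at most $\kappa$. This implies $\|\mathbf C^{-1}\|_2\le\kappa$, which controls the quantity in the bound of Zhang et al. The following families have $\kappa$ independent of $n$:

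- mixtures of the identity and uniform noise, at any fixed rate below one;
- doubly stochastic matrices with flip probabilities at most $\gamma<1/2$, with $\kappa=1/(1-2\gamma)$;
- block-diagonal matrices built from a fixed finite set of invertible blocks, such as the asymmetric matrices in the experiments of Zhang et al.

**Definition 1** (Sample complexities). *We say that $D$ has* margin $\beta$ for $\mathcal H$ *if some $h^*\in\mathcal H$ satisfies $\eta_{h^*(x)}(x)\ge\eta_y(x)+\beta$ for all $y\ne h^*(x)$, almost surely. Consider the requirement*
$$\mathbf E\,\mathrm{er}_D[\widehat h]-\min_{h\in\mathcal H}\mathrm{er}_D[h]\le\epsilon\quad\text{for all }\mathbf C\in\mathcal C_\kappa\text{ and all }D. \tag{1}$$
*Let $m_{\rm train}(\epsilon)$ be the least sample size at which a learner that is given $\mathbf C$ can meet (1), maximized over all $\mathcal X$ and all $\mathcal H$ with $|\mathcal H|\le2^d$. Define $m_{\rm pred}(\epsilon)$ in the same way for noise-oblivious learners. Define $m_{\rm train}(\epsilon,\beta)$ and $m_{\rm pred}(\epsilon,\beta)$ by restricting (1) to distributions with margin $\beta$ for $\mathcal H$. Learners may know $\mathcal H,\kappa,\epsilon$ and $\beta$.*

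## 3. A Noise-Oblivious CPE Method

Our model first produces a random forecast $\mathbf P=\mathbf P(x)\in\Delta_n$. It then outputs $(\mathbf P+\boldsymbol\xi)/\|\mathbf P+\boldsymbol\xi\|_1$, where $\xi_1,\dots,\xi_n$ are independent exponential variables of mean $\sigma$. The normalization does not affect the plug-in rule.

For a matrix $\mathbf M$, let $\boldsymbol\pi_{\mathbf M}(\mathbf p)\in\Delta_n$ be the law of $\operatorname{argmax}_y(\mathbf M^\top(\mathbf p+\boldsymbol\xi))_y$. For a classifier $h$, define
$$\mathbf u_{\mathbf M,h}(x,\mathbf p)=\mathbf M\big(\mathbf e_{h(x)}-\boldsymbol\pi_{\mathbf M}(\mathbf p)\big).$$
Write $\mathbf u=\mathbf u_{\mathbf A,h}(X,\mathbf P)$. Since $\boldsymbol\eta=\mathbf A^\top\widetilde{\boldsymbol\eta}$,
$$\mathrm{er}_D[\widehat h]-\mathrm{er}_D[h]=\mathbf E\langle\mathbf u,\mathbf e_{\widetilde Y}\rangle=\mathbf E\langle\mathbf u,\mathbf e_{\widetilde Y}-\mathbf P\rangle+\mathbf E\langle\mathbf u,\mathbf P\rangle. \tag{2}$$
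The last term is at most a small positive quantity, because the plug-in rule nearly maximizes $\mathbf A^\top\mathbf P$. So the forecast does not need to be close to $\widetilde{\boldsymbol\eta}$. It only needs to be nearly unbiased against the test $\mathbf u$. Algorithm 1 achieves this for a finite list of tests.

---

**Algorithm 1** Noise-Oblivious CPE Learner

**Input:** Noisy sample $(x_1,\widetilde y_1),\dots,(x_m,\widetilde y_m)$

**Parameters:** A finite list $\mathcal V$ of tests $\mathbf v:\mathcal X\times\Delta_n\to[-\frac14,\frac14]^n$; weights $w_1(\mathbf v)>0$ with sum at most 1; a scale $\sigma>0$

Let $\mathcal G$ be the set of points of $\Delta_n$ whose entries are multiples of $1/(nm)$.

**For** $t=1,\dots,m$:

1. For each $x$, let $Q_t(x)$ be a distribution on $\mathcal G$ minimizing $\max_y\sum_{\mathbf v}w_t(\mathbf v)Z_{t,\mathbf v}(x,y)$, with ties broken lexicographically. Here
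$$Z_{t,\mathbf v}(x,y)=\mathbf E_{\mathbf p\sim Q_t(x)}\langle\mathbf v(x,\mathbf p),\mathbf e_y-\mathbf p\rangle .$$
2. Set $w_{t+1}(\mathbf v)=w_t(\mathbf v)\big(1+Z_{t,\mathbf v}(x_t,\widetilde y_t)\big)$.

**Output:** $\mathbf f(x)=(\mathbf P+\boldsymbol\xi)/\|\mathbf P+\boldsymbol\xi\|_1$, where $\mathbf P\sim\frac1m\sum_tQ_t(x)$

---

**Lemma 2.** *With probability at least $1-\delta$ over the sample, every $\mathbf v\in\mathcal V$ satisfies*
$$\mathbf E\langle\mathbf v(X,\mathbf P),\mathbf e_{\widetilde Y}-\mathbf P\rangle\le13\,\mathbf E\|\mathbf v(X,\mathbf P)\|_\infty^2+\frac{2\ln(1/w_1(\mathbf v))+\ln(1/\delta)+1}{m},$$
*where the expectations are over a fresh noisy example and the forecast.*

The perturbation lets a finite list stand in for all noise matrices. It does not depend on $\mathbf C$, yet it stabilizes the plug-in rule for every $\mathbf C\in\mathcal C_\kappa$.

**Lemma 3.** *Let $1/m\le\lambda\le1$ and $\sigma=\lambda/\Lambda$. Let $\mathbf A$ and $\mathbf B$ be inverses of matrices in $\mathcal C_\kappa$. Fix $\mathbf p\in\Delta_n$ and $i\in[n]$, and put $\phi=1-\pi_{\mathbf A}(\mathbf p)_i$.*

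1. *We have $\langle\mathbf A^\top\mathbf p,\mathbf e_i-\boldsymbol\pi_{\mathbf A}(\mathbf p)\rangle\le2\kappa\lambda\phi+2\kappa/m^2$.*
2. *If $\lambda\le\rho\le1$ and $\|\mathbf A-\mathbf B\|_*\le\sigma\rho/(128\kappa\Lambda)$, then $\|\boldsymbol\pi_{\mathbf A}(\mathbf p)-\boldsymbol\pi_{\mathbf B}(\mathbf p)\|_1\le4\rho\phi+4/m^2$.*

Both bounds scale with $\phi$, the probability of not predicting $i$. This is what makes fast rates possible.

## 4. Regret Bounds

In this section the distribution of noisy examples is arbitrary. A pair $(\mathbf C,D)$ is *compatible* if it generates that distribution.

### 4.1. Regret Bound for General Noise and Loss Matrices

For $\mathbf L\ne\mathbf 0$, let $G$ denote the largest absolute entry of $\mathbf C^{-1}\mathbf L$.

**Theorem 4.** *For every finite $\mathcal H$ there is a noise-oblivious learner with the following property. With probability at least $1-\delta$, simultaneously for all compatible $(\mathbf C,D)$, all $\mathbf L$ and all $h\in\mathcal H$,*
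$$\mathrm{er}^{\mathbf L}_D[\widehat h]-\mathrm{er}^{\mathbf L}_D[h]\le cG\left(\sqrt{\frac{\mathrm{dis}(\widehat h,h)\,\Gamma}{m}}+\frac\Gamma m\right),\qquad\Gamma=\ln\frac{|\mathcal H|}\delta+n^2\Lambda .$$

Taking $\mathcal H$ to be the possible outputs of another learner moves that learner's noise correction to prediction time.

**Corollary 5.** *Take any learner that maps $m$ noisy examples and a pair $(\mathbf C,\mathbf L)$ to a classifier $h_{\mathbf C,\mathbf L}$, and any finite set $\mathcal P$ of such pairs. There is a noise-oblivious learner using $2m$ examples for which, with probability at least $1-\delta$, the following holds for all $(\mathbf C,\mathbf L)\in\mathcal P$ and all compatible $D$.*

*Suppose that a Bayes classifier $h^*$ satisfies $\mathrm{dis}(h,h^*)\le B\,(\mathrm{regret}^{\mathbf L}_D[h])^\alpha$ for all $h$, where $\alpha\in[0,1]$. Then, with $\Gamma=\ln(|\mathcal P|/\delta)+n^2\Lambda$,*
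$$\mathrm{regret}^{\mathbf L}_D[\widehat h]\le2\,\mathrm{regret}^{\mathbf L}_D[h_{\mathbf C,\mathbf L}]+c\Big(\frac{BG^2\Gamma}{m}\Big)^{\frac1{2-\alpha}}+\frac{cG\Gamma}m .$$

The condition always holds with $\alpha=0$ and $B=1$. The set $\mathcal P$ can contain all pairs with $b$-bit entries, at a cost of $\ln|\mathcal P|\le2n^2b$.

### 4.2. Regret Bound for Well-Conditioned Noise

For the 0-1 loss and well-conditioned noise, the term $n^2$ can be reduced.

**Theorem 6.** *For every finite $\mathcal H$, every $\kappa\ge1$ and every $\beta\in(0,1]$, there is a noise-oblivious learner with the following property. With probability at least $1-\delta$, simultaneously for all compatible $(\mathbf C,D)$ with $\mathbf C\in\mathcal C_\kappa$ and all $h\in\mathcal H$,*
$$\mathrm{er}_D[\widehat h]-\mathrm{er}_D[h]\le\frac\beta2\,\mathrm{dis}(\widehat h,h)+c_\kappa\,\frac{\ln(|\mathcal H|/\delta)+\Lambda^4K_n(\beta)}{\beta m}.$$

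Only $O(K_n(\beta))$ entries of $\mathbf C^{-1}$ can exceed $\beta$ in absolute value. The remaining entries cannot be ignored, because they decide near-ties and may be correlated with the clean labels. The proof treats them scale by scale. Halving the scale doubles the number of relevant entries, but by Lemma 3 it also halves their influence on the prediction.

## 5. The Cost of Noise-Oblivious Training

### 5.1. A Lower Bound for All Training Algorithms

**Theorem 7.** *Let $n\ge3$, $0<\beta\le1/120$ and $m\ge1$. There is a class $\mathcal H$ of two classifiers, depending only on $n$ and $\beta$, with the following property. For every noise-oblivious learner there are a matrix $\mathbf C\in\mathcal C_2$ with diagonal entries at least $0.85$, and a distribution $D$ with margin $\beta$ for $\mathcal H$, such that*
$$\mathbf E\,\mathrm{regret}_D[\widehat h]\ge\min\Big\{\frac\beta8,\ \frac{c\,K_n(\beta)}{\beta m}\Big\}.$$

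In the construction, each instance is a close contest between two labels. One classifier always picks the first label, and the other always picks the second. Two noise matrices produce the same noisy data but favor different classifiers. The model must therefore place its output in a narrow window where the plug-in rule is right under both matrices.

The position of that window depends on a further entry of $\mathbf C$, and a different entry is used for each of about $K_n(\beta)$ instances. The clean distribution hides this entry at all other instances, so the learner must locate every window separately.

### 5.2. Sample Complexity

**Theorem 8.** *Fix $\kappa\ge2$, and let $n\ge3$ and $d\ge1$ be integers. For $0<\epsilon\le1/1200$,*
$$m_{\rm train}(\epsilon)=\Theta\Big(\frac d{\epsilon^2}\Big),\qquad m_{\rm pred}(\epsilon)=\widetilde\Theta\Big(\frac d{\epsilon^2}+\min\Big\{\frac n{\epsilon^3},\frac{n^2}{\epsilon^2}\Big\}\Big).$$
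*For $0<10\epsilon\le\beta\le1/120$,*
$$m_{\rm train}(\epsilon,\beta)=\Theta\Big(\frac d{\beta\epsilon}\Big),\qquad m_{\rm pred}(\epsilon,\beta)=\widetilde\Theta\Big(\frac{d+n\min\{n,1/\beta\}}{\beta\epsilon}\Big).$$
*The constants depend only on $\kappa$, and the lower bounds lose no logarithmic factors.*

## 6. Conclusion

For well-conditioned noise and the 0-1 loss, keeping the noise matrix out of training acts like adding $n\min\{n,1/\beta\}$ to the log-size of the hypothesis class. Here $\beta$ is the margin, or the target accuracy when there is no margin. With few labels and a rich class this cost is negligible, which supports the proposal of Zhang et al. without any assumption that class probabilities are learnable. With many labels and a simple class it dominates, and no training algorithm avoids it.

We do not know whether these rates can be attained efficiently for natural classes. We also do not know whether the column condition in $\mathcal C_\kappa$ can be dropped from Theorem 6; without it, we have only Theorem 4.

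---

# Supplementary Material

## A. Proof of Lemma 2

*Proof.* Let $W_t=\sum_{\mathbf v}w_t(\mathbf v)$. By the minimax theorem, the value minimized in step 1 equals
$$\max_{\mathbf q\in\Delta_n}\min_{\mathbf p\in\mathcal G}\sum_{\mathbf v}w_t(\mathbf v)\langle\mathbf v(x,\mathbf p),\mathbf q-\mathbf p\rangle .$$
Every $\mathbf q$ is within $L_1$ distance $1/m$ of $\mathcal G$, so this value is at most $W_t/(4m)$. Hence $W_{m+1}\le(1+\frac1{4m})^m\le e$.

Fix $\mathbf v$, and write $Z_t=Z_{t,\mathbf v}(x_t,\widetilde y_t)$ and $U_t=Z_t-Z_t^2$. Since $|Z_t|\le\frac12$, all weights stay positive and $\ln(1+Z_t)\ge U_t$. Therefore
$$\sum_tU_t\le\ln(1/w_1(\mathbf v))+1 .$$

Let $\mathbf E_t$ denote expectation given the first $t-1$ examples. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the variable $\exp\sum_t(\mathbf E_tU_t-\mathbf E_tU_t^2-U_t)$ has mean at most one. By Markov's inequality, its logarithm is at most $\ln(1/(\delta w_1(\mathbf v)))$, except with probability $\delta w_1(\mathbf v)$. Using $U_t^2\le\frac94Z_t^2$, we obtain
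$$\sum_t\mathbf E_tZ_t\le\frac{13}4\sum_t\mathbf E_tZ_t^2+2\ln\frac1{w_1(\mathbf v)}+\ln\frac1\delta+1 .$$

By Jensen's inequality, $Z_t^2\le4\,\mathbf E_{\mathbf p\sim Q_t(x_t)}\|\mathbf v(x_t,\mathbf p)\|_\infty^2$. The map $Q_t$ depends only on the first $t-1$ examples, so averaging these conditional expectations over $t$ gives the expectations in the statement. Divide by $m$ and take a union bound over $\mathbf v$. □

## B. Proof of Lemma 3

*Proof.* **Part 1.** Let $y$ maximize $\mathbf A^\top(\mathbf p+\boldsymbol\xi)$. The quantity to be bounded is the mean of $(\mathbf A^\top\mathbf p)_i-(\mathbf A^\top\mathbf p)_y$. This difference vanishes if $y=i$, and is always at most $2\kappa$. It is also at most
$$(\mathbf A^\top\boldsymbol\xi)_y-(\mathbf A^\top\boldsymbol\xi)_i\le2\kappa\|\boldsymbol\xi\|_\infty .$$
The claim follows from $\mathbf P(y\neq i)=\phi$ and $\mathbf P(\|\boldsymbol\xi\|_\infty>\lambda)\le ne^{-\Lambda}\le1/m^2$.

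**Part 2.** Put $\mathbf F=\mathbf B-\mathbf A$ and $s=\sigma\rho/(128\kappa\Lambda)$. For each column $y$,
$$\big(\mathbf F^\top(\mathbf p+\boldsymbol\xi)\big)_y=(\mathbf F^\top\mathbf p)_y+\sigma\sum_kF_{ky}+\sigma\zeta_y,\qquad\zeta_y=\sum_kF_{ky}(\xi_k/\sigma-1).$$
The first two terms together have absolute value at most $2s\le\sigma\rho/4$.

A centered standard exponential variable has moment generating function at most $e^{u^2}$ for $|u|\le\frac12$. Also $\sum_kF_{ky}^2\le2\kappa s$. Thus $\mathbf E e^{u\zeta_y}\le e^{2\kappa su^2}$ for $|u|\le1/(2s)$. Taking $u=\pm\rho/(16\kappa s)$ and using $\sigma\le\rho$ gives
$$\mathbf P(|\zeta_y|>\rho/4)\le2\exp\Big(-\frac{\rho^2}{128\kappa s}\Big)\le2e^{-\Lambda}.$$
Hence the event $\mathcal E=\{\|\mathbf F^\top(\mathbf p+\boldsymbol\xi)\|_\infty\le\sigma\rho/2\}$ fails with probability at most $1/m^2$.

Let $y_A$ and $y_B$ be the maximizers under $\mathbf A$ and $\mathbf B$. They are almost surely unique, since both matrices are invertible. On $\mathcal E\cap\{y_B=y\}$, the score of $y$ under $\mathbf A$ is within $\sigma\rho$ of the largest score.

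Let $\mathbf C=\mathbf A^{-1}$, and shift $\boldsymbol\xi$ by $\sigma\rho\,\mathbf C^\top\mathbf e_y$. This raises the $\mathbf A$-score of $y$ by $\sigma\rho$ and changes no other $\mathbf A$-score, so it makes $y$ a maximizer. Since $\mathbf C^\top\mathbf e_y$ is a probability vector, the shift keeps $\boldsymbol\xi$ in the positive orthant and multiplies its density by exactly $e^{-\rho}$. Consequently
$$\mathbf P(\mathcal E,\,y_B=y)\le e^\rho\,\pi_{\mathbf A}(\mathbf p)_y .$$
The same holds with $\mathbf A$ and $\mathbf B$ exchanged. Together these give
$$|\pi_{\mathbf A}(\mathbf p)_y-\pi_{\mathbf B}(\mathbf p)_y|\le(e^\rho-1)\,\pi_{\mathbf A}(\mathbf p)_y+\mathbf P(\mathcal E^c,y_A=y)+\mathbf P(\mathcal E^c,y_B=y).$$
The sum over $y\ne i$ is at most $2\rho\phi+2/m^2$. Both vectors sum to one, so the term $y=i$ is at most the same amount. □

## C. Proofs of Theorem 4 and Corollary 5

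*Proof of Theorem 4.* Set $\sigma=1/(nm)$ and $s=1/(n^3m^2)$. Run Algorithm 1 with equal weights on the tests $\lambda\mathbf u_{\mathbf M',h}/8$. Here $h\in\mathcal H$, the matrix $\mathbf M'\in[-1,1]^{n\times n}$ has entries in $s\mathbb Z$, and $\lambda=2^{-j}$ with $0\le j\le\lceil\log_2m\rceil$. The logarithm of the number of tests is at most $\ln|\mathcal H|+cn^2\Lambda$. Assume the event of Lemma 2.

Fix $\mathbf C,D,\mathbf L$ and $h$. Let $\mathbf M=-\mathbf C^{-1}\mathbf L/G$, and let $\mathbf M'$ be a grid matrix within $s$ of $\mathbf M$ in every entry. Write $\mathbf u=\mathbf u_{\mathbf M,h}$ and $\mathbf u'=\mathbf u_{\mathbf M',h}$. As in (2),
$$\mathrm{er}^{\mathbf L}_D[\widehat h]-\mathrm{er}^{\mathbf L}_D[h]=G\,\mathbf E\langle\mathbf u,\mathbf e_{\widetilde Y}\rangle .$$
The prediction maximizes $\mathbf M^\top(\mathbf P+\boldsymbol\xi)$, so $\mathbf E\langle\mathbf u,\mathbf P\rangle\le2\,\mathbf E\|\boldsymbol\xi\|_1=2/m$.

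We next compare $\mathbf u$ with $\mathbf u'$ at a fixed $(x,\mathbf p)$. Suppose that $\|\boldsymbol\xi\|_1\le1$, which fails with probability at most $1/m$. If $y$ and $y'$ are the maximizers under $\mathbf M$ and $\mathbf M'$, then $\mathbf a=\mathbf M(\mathbf e_y-\mathbf e_{y'})$ satisfies
$$0\le\langle\mathbf a,\mathbf p+\boldsymbol\xi\rangle\le4s .$$
For a fixed $\mathbf a\ne\mathbf 0$, this event has probability at most $4s/(\sigma\|\mathbf a\|_\infty)$, because each $\xi_k$ has density at most $1/\sigma$. Summing over pairs $(y,y')$ gives
$$\mathbf E_{\boldsymbol\xi}\|\mathbf M(\mathbf e_y-\mathbf e_{y'})\|_\infty\le4n^2s/\sigma+2/m=6/m .$$
Hence $\|\mathbf u-\mathbf u'\|_\infty\le6/m+2s\le8/m$.

We have $\|\mathbf u'\|_\infty\le2$ and $\mathbf E\|\mathbf u\|_\infty\le2\,\mathrm{dis}(\widehat h,h)$, so $\mathbf E\|\mathbf u'\|_\infty^2\le4\,\mathrm{dis}(\widehat h,h)+16/m$. Lemma 2 now gives
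$$\mathbf E\langle\mathbf u,\mathbf e_{\widetilde Y}\rangle\le7\lambda\,\mathrm{dis}(\widehat h,h)+\frac{c\,\Gamma}{\lambda m}$$
for every listed $\lambda$. Choose $\lambda$ within a factor of two of $\min\{1,(\Gamma/(m\,\mathrm{dis}(\widehat h,h)))^{1/2}\}$, a number in $[m^{-1/2},1]$. □

*Proof of Corollary 5.* Run the given learner on the first $m$ examples, once for each pair in $\mathcal P$. Apply Theorem 4 to the resulting class, using the other $m$ examples.

Let $R$ and $R'$ be the regrets of $\widehat h$ and $h_{\mathbf C,\mathbf L}$. We may assume $R>R'$. The triangle inequality, and Jensen's inequality over the seed, give $\mathrm{dis}(\widehat h,h_{\mathbf C,\mathbf L})\le2BR^\alpha$. Hence
$$R\le R'+c\sqrt{2BG^2\Gamma R^\alpha/m}+cG\Gamma/m .$$
Either the middle term is at most $R/2$, or $R^{2-\alpha}\le8c^2BG^2\Gamma/m$. Each case gives the claim. □

## D. Proof of Theorem 6

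*Proof.* Let $\lambda=2^{-J}$ be the largest power of two that is at most $\beta/(220\kappa)$. If $\lambda<1/m$, the claimed bound exceeds one for a suitable $c_\kappa$. So assume $\lambda\ge1/m$, and set $\sigma=\lambda/\Lambda$.

**Step 1 (Nets).** For $0\le j\le J$, let
$$s_j=\frac{\sigma2^{-j}}{128\kappa\Lambda},\qquad R_j=\frac{2\kappa}{s_j}=\frac{256\kappa^2\Lambda^22^j}\lambda .$$
For each inverse of a matrix in $\mathcal C_\kappa$, round every entry and every column sum toward zero, to a multiple of $s_j/2$. Let $\mathcal N_j$ contain one such inverse for each outcome that occurs. Then every such inverse is within $s_j$ of a member of $\mathcal N_j$ in $\|\cdot\|_*$.

In units of $s_j/2$, a rounded row is an integer vector of $L_1$ norm at most $R_j$. There are at most $\min\{(2n+1)^{R_j},(2R_j+1)^n\}$ such vectors. The vector of rounded column sums takes at most $(2R_j+1)^n$ values. Since $R_j\le256\kappa^2\Lambda^2m^2$,
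$$\ln|\mathcal N_j|\le N_j:=c_\kappa\min\{2^jn\Lambda^3/\lambda,\ n^2\Lambda\}.$$
Because $J\le\log_2m$ and $\lambda\ge\beta/(440\kappa)$,
$$\sum_{j=0}^J2^{-j}N_j\le c_\kappa\Lambda^4K_n(\beta). \tag{3}$$

**Step 2 (Tests).** The tests of level $0$ are $\frac\lambda{120\kappa}\mathbf u_{\mathbf B,h}$, for $\mathbf B\in\mathcal N_0$ and $h\in\mathcal H$. The tests of level $j\ge1$ are
$$\frac{\lambda2^j}{120\kappa}\big(\mathbf u_{\mathbf B,h}-\mathbf u_{\mathbf B',h}\big),\qquad\mathbf B\in\mathcal N_j,\ \mathbf B'\in\mathcal N_{j-1},\ h\in\mathcal H .$$
Discard any test whose supremum norm exceeds $\frac14$. Give each remaining test of level $j$ the weight $2^{-j-1}e^{-2N_j}/|\mathcal H|$. These weights sum to at most one. Run Algorithm 1, and assume the event of Lemma 2.

**Step 3 (Chaining).** Fix a compatible pair $(\mathbf C,D)$ with $\mathbf C\in\mathcal C_\kappa$, and fix $h\in\mathcal H$. Let $\mathbf A=\mathbf C^{-1}$, and choose $\mathbf A_j\in\mathcal N_j$ within $s_j$ of $\mathbf A$. Define
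$$\phi(x,\mathbf p)=1-\pi_{\mathbf A}(\mathbf p)_{h(x)},\qquad\psi=\phi+1/m\le2 .$$
Then $\mathbf E\phi=\mathrm{dis}(\widehat h,h)$ and $\|\mathbf u_{\mathbf A,h}\|_\infty\le2\kappa\phi$. Write
$$\mathbf u_{\mathbf A,h}-\mathbf u_{\mathbf A_j,h}=(\mathbf A-\mathbf A_j)(\mathbf e_{h(x)}-\boldsymbol\pi_{\mathbf A})+\mathbf A_j(\boldsymbol\pi_{\mathbf A_j}-\boldsymbol\pi_{\mathbf A}).$$
Part 2 of Lemma 3, with $\rho=2^{-j}\ge\lambda\ge1/m$, gives at every $(x,\mathbf p)$
$$\|\mathbf u_{\mathbf A,h}-\mathbf u_{\mathbf A_j,h}\|_\infty\le2s_j\phi+\kappa\big(4\cdot2^{-j}\phi+4/m^2\big)\le5\kappa2^{-j}\psi. \tag{4}$$

Let $\mathbf v_0=\mathbf u_{\mathbf A_0,h}$, and let $\mathbf v_j=\mathbf u_{\mathbf A_j,h}-\mathbf u_{\mathbf A_{j-1},h}$ for $j\ge1$. By (4), $\|\mathbf v_j\|_\infty\le15\kappa2^{-j}\psi$ for all $j$. So the test $\lambda2^j\mathbf v_j/(120\kappa)$ is bounded pointwise by $\lambda\psi/8\le\frac14$, and it was not discarded. Lemma 2 and $\psi^2\le2\psi$ give
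$$\mathbf E\langle\mathbf v_j,\mathbf e_{\widetilde Y}-\mathbf P\rangle\le2^{-j}\Big(49\kappa\lambda\,\mathbf E\psi+\frac{120\kappa}{\lambda m}\big(2\ln|\mathcal H|+4N_j+2j+3+\ln\tfrac1\delta\big)\Big).$$

**Step 4 (Summing).** The $\mathbf v_j$ sum to $\mathbf u_{\mathbf A_J,h}$. By (4), the remainder $\mathbf u_{\mathbf A,h}-\mathbf u_{\mathbf A_J,h}$ contributes at most $10\kappa\lambda\,\mathbf E\psi$ to the first term on the right of (2). By part 1 of Lemma 3, the last term of (2) is at most $2\kappa\lambda\,\mathbf E\phi+2\kappa/m^2$. Summing over $j$ and using (3),
$$\mathrm{er}_D[\widehat h]-\mathrm{er}_D[h]\le110\kappa\lambda\,\mathrm{dis}(\widehat h,h)+c_\kappa\frac{\ln(|\mathcal H|/\delta)+\Lambda^4K_n(\beta)}{\lambda m}.$$
The theorem follows from $\beta/(440\kappa)\le\lambda\le\beta/(220\kappa)$. □

## E. Proof of Theorem 7

*Proof.* Set
$$k=\lfloor n/3\rfloor,\qquad\theta=6\beta,\qquad r=\min\{k,\lfloor1/(20\theta)\rfloor\},\qquad\alpha=1+2\theta r .$$
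Then $r\ge1$, $\theta r\le1/20$ and $kr\ge cK_n(\beta)$. Name $3k$ of the labels $a_i,b_i,b_i'$, for $i\in[k]$. Any remaining labels are unused.

Call $(i,j)\in[k]^2$ an *edge* if $(j-i)\bmod k<r$. This defines an $r$-regular bipartite graph. The instances are its $kr$ edges and one further point $x_0$. Let $\mathcal H=\{h_0,h_1\}$, where
$$h_1(i,j)=a_i,\qquad h_0(i,j)=b_j,\qquad h_0(x_0)=h_1(x_0)=b_1'.$$
Each edge has probability $w/(kr)$, where $w=\min\{1,kr/(12m\theta^2)\}$. The point $x_0$ has the remaining probability.

**Step 1 (Noise matrices).** The problems are indexed by a bit $t$ and by one bit $\omega_{ij}$ for each edge. Define $\mathbf A$ to be the identity matrix, except in the rows $a_i$, where for each edge $(i,j)$
$$A_{a_i,a_i}=\alpha+t\theta,\qquad A_{a_i,b_j}=-2\theta\omega_{ij},\qquad A_{a_i,b_j'}=-2\theta(1-\omega_{ij})-t\theta/r .$$
Every row of $\mathbf A$ sums to one. Every row and every column has $L_1$ norm at most $1.3$.

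The inverse $\mathbf C$ is also the identity outside the rows $a_i$. Its row $a_i$ has diagonal entry $1/(\alpha+t\theta)\ge0.85$, and off-diagonal entries $-A_{a_i,y}/(\alpha+t\theta)\ge0$. These entries sum to one. So $\mathbf C$ is a noise matrix in $\mathcal C_2$.

**Step 2 (Distributions).** At $x_0$, the clean and noisy labels both equal $b_1'$. At an edge $(i,j)$, we prescribe $\widetilde{\boldsymbol\eta}$ and compute $\boldsymbol\eta=\mathbf A^\top\widetilde{\boldsymbol\eta}$. In the table, $l\ne j$ ranges over the other neighbors of $i$. All unlisted entries are zero.

| Label | $\widetilde\eta/z$ | $\eta/z$ |
|---|---|---|
| $a_i$ | $1$ | $\alpha+t\theta$ |
| $b_j$ | $\alpha+\theta/2+2\theta\omega_{ij}$ | $\alpha+\theta/2$ |
| $b_j'$ | $1/2-2\theta\omega_{ij}$ | $1/2-2\theta-t\theta/r$ |
| $b_l$ | $3\theta$ | $3\theta-2\theta\omega_{il}$ |
| $b_l'$ | $3\theta$ | $3\theta-2\theta(1-\omega_{il})-t\theta/r$ |

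The normalizer $z$ is given by $1/z=3/2+\alpha+\theta/2+6\theta(r-1)$. It does not depend on $(t,\omega)$, and $1/3\le z\le2/5$.

The vector $\boldsymbol\eta$ is nonnegative. It sums to one because the rows of $\mathbf A$ do. Its entries other than those for $a_i$ and $b_j$ are at most $z/2$, and
$$\eta_{a_i}-\eta_{b_j}=z\theta(t-\tfrac12).$$
Hence $h_t$ is the Bayes classifier, with margin at least $z\theta/2\ge\beta$.

**Step 3 (Information).** The noisy distribution does not depend on $t$, and it depends on $\omega_{ij}$ only at the instance $(i,j)$. Flipping $\omega_{ij}$ changes two noisy probabilities there by $2\theta z$. One of these is at least $z$, and the other is at least $0.4z$. The $\chi^2$ divergence at that instance is therefore at most $14\theta^2z\le6\theta^2$.

It follows that the Kullback-Leibler divergence between the two laws of the sample is at most $6\theta^2mw/(kr)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

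**Step 4 (No output is correct for both problems).** Fix an edge $(i,j)$, and fix all bits of $\omega$ other than $\omega_{ij}$. For $\mathbf p\in\Delta_n$, let
$$T=p_{b_j}-2\theta\sum_{i'\ne i}\omega_{i'j}\,p_{a_{i'}},$$
where $i'$ ranges over neighbors of $j$. The plug-in scores of $a_i$ and $b_j$ are
$$(\mathbf A^\top\mathbf p)_{a_i}=(\alpha+t\theta)p_{a_i},\qquad(\mathbf A^\top\mathbf p)_{b_j}=T-2\theta\omega_{ij}\,p_{a_i}.$$

Suppose the rule predicts $a_i$ when $(t,\omega_{ij})=(1,0)$. Then $(\alpha+\theta)p_{a_i}\ge T$. Also $p_{a_i}>0$, because the scores sum to one and so the largest is positive. Predicting $b_j$ when $(t,\omega_{ij})=(0,1)$ would require $T\ge(\alpha+2\theta)p_{a_i}$, which is impossible.

Thus the sets of outputs $\mathbf p=\mathbf f(i,j)$ that yield the Bayes label in these two problems are disjoint. By Step 3, the two failure probabilities sum to at least $1/2$.

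**Step 5 (Averaging).** Draw $(t,\omega)$ uniformly. By Step 4, the prediction at each edge differs from the Bayes label with probability at least $1/8$. Each such mistake has conditional regret at least $\beta$. So for some $(t,\omega)$ the expected regret is at least
$$\frac{w\beta}8=\min\Big\{\frac\beta8,\ \frac{kr}{3456\,\beta m}\Big\}.$$
□

## F. Proof of Theorem 8

*Proof.* **Part 1 (Upper bounds).** Let $h^*$ be a best classifier in $\mathcal H$. The learner of Theorem 6 does not depend on $\delta$. Integrating its tail bound gives
$$\mathbf E\Big[\mathrm{er}_D[\widehat h]-\mathrm{er}_D[h^*]-\frac\beta2\mathrm{dis}(\widehat h,h^*)\Big]\le c_\kappa\frac{d+\Lambda^4K_n(\beta)}{\beta m}. \tag{5}$$
For arbitrary $D$, take $\beta=\epsilon$ and use $\mathrm{dis}\le1$. If $D$ has margin $\beta$, use $\beta\,\mathrm{dis}(\widehat h,h^*)\le\mathrm{er}_D[\widehat h]-\mathrm{er}_D[h^*]$. These give the two upper bounds on $m_{\rm pred}$.

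A learner that knows $\mathbf C$ can use the standard unbiased estimator, and maximize $\sum_tA_{\widetilde y_t,h(x_t)}$ over $\mathcal H$. Put $V_h=A_{\widetilde Y,h^*(X)}-A_{\widetilde Y,h(X)}$. Its mean is $\mathrm{er}_D[h]-\mathrm{er}_D[h^*]$. Moreover $|V_h|\le2\kappa$ and $\mathbf EV_h^2\le4\kappa^2\,\mathrm{dis}(h,h^*)$. For $u=\beta/(8\kappa^2)$,
$$\mathbf Ee^{-uV_h}\le\exp\big(-u\,\mathbf EV_h+u^2\,\mathbf EV_h^2\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\mathbf EV_h$ exceeds its sample mean by at most
$$\frac\beta2\mathrm{dis}(h,h^*)+\frac{8\kappa^2\ln(|\mathcal H|/\delta)}{\beta m}.$$
The sample mean is nonpositive for the maximizer. So (5) holds for this learner without the term $\Lambda^4K_n(\beta)$, which gives the upper bounds on $m_{\rm train}$.

**Part 2 (Lower bounds).** Let $\epsilon\le\beta/10$. Since $\epsilon<\beta/8$, Theorem 7 gives $m_{\rm pred}(\epsilon,\beta)\ge cK_n(\beta)/(\beta\epsilon)$.

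The term in $d$ is classical (see Massart & Nédélec, 2006), and we include the argument. Take $\mathbf C=\mathbf I$, and take $d$ points of probability $w/d$ each, where $w=\min\{1,d/(10m\beta^2)\}$. At each point, labels 1 and 2 have probabilities $(1\pm\beta)/2$, in an unknown order. Put the remaining probability on one point with label 1. Let $\mathcal H$ consist of the $2^d$ Bayes classifiers.

Reversing the order at one point changes the law of the sample by at most $5\beta^2mw/d\le1/2$ in Kullback-Leibler divergence. Under uniformly random orders, any learner therefore errs at each point with probability at least $1/4$. Its expected regret is at least $w\beta/4$. Hence both kinds of learner need $m\ge d/(40\beta\epsilon)$.

The larger of the two lower bounds is at least half their sum, which proves the margin case. The bounds for arbitrary distributions follow by taking $\beta=10\epsilon$. □
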